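\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\sq}{^{\otimes 2}}

\title{\bf Sharp Sample Sizes for Posterior Contraction\\ in Sparse Latent Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Indian buffet process (IBP) and its phylogenetic version (pIBP) are standard priors for a binary matrix $Z$ that assigns latent features to $p$ objects. Li, Zhou, Tsui, Wei and Ji proved that the posterior of $ZZ^\top$ contracts to a sparse truth, under conditions that force the sample size $n$ to be much larger than $p$. We find how large $n$ has to be. Suppose that there are $K$ features, that each is possessed by at most $s$ objects, and that each object has at most $q$ features. Under the IBP, if $s\ge q\log K$, the posterior recovers $ZZ^\top$ exactly once $n\gtrsim q^2s\{K+\log(p/s)\}$. For smaller $s$ one more term is needed. Under a pIBP whose leaf edges have length at least $\eta$, it suffices that $n\gtrsim q^2sK\log\{ep/(\eta s)\}$. Both results allow $p\gg n$ without further assumptions. For $sK\ll p$, and apart from the smallest values of $K$, $s$ and $q$, we prove that both sample sizes are necessary up to universal constants, the second for the worst tree. The lower bounds use similarity matrices that differ by a matrix of rank two but have very different binary factorizations.
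\end{abstract}

\section{Introduction}

A latent feature model explains $n$ observations of $p$ objects through a binary matrix $Z$ with one row for each object and one column for each feature. The number of columns is unknown. The Indian buffet process (IBP) \citep{GG} is a prior on such matrices under which the objects are exchangeable. The phylogenetic Indian buffet process (pIBP) \citep{MGJ} relates the objects through a tree. In the linear Gaussian model the data depend on $Z$ only through the similarity matrix $G=ZZ^\top$. The basic frequentist question is how many observations the posterior needs to find the true matrix $G^*=Z^*Z^{*\top}$.

\citet{CGZ} gave the first answer, a squared Frobenius rate $K^4p^3/n$ for a truth with $K$ features. \citet[Theorem 1]{Li} assumed that each feature is possessed by at most $s=o(p)$ objects. They proved that the IBP and pIBP posteriors contract in spectral norm at the rate
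\begin{equation}\label{eq:old}
\epsilon_n=\max\{1,\|G^*\|\}\sqrt{\frac{\max\{p,\ sK\log(p+1)\}}{n}},\qquad\text{provided that }\epsilon_n\to0 .
\end{equation}
They asked whether $p\gg n$ can be allowed and whether the rate can be improved, and expected that further assumptions would be needed. We know of no better general guarantee for these posteriors.

Results with $p\gg n$ are available for other priors, with continuous loadings \citep{Pati,GZ,OK,OLK}. For example, the rate of \citet{OLK} is $\|\Sigma^*\|\sqrt{vK\log(p\vee n)/n}$, where $\Sigma^*$ is the true covariance and $v$ is the number of nonzero rows of the loading matrix. For $K$ disjoint binary features of size $s$, this tends to zero only if $n\gg s^3K^2\log p$. \citet{GHX} recover a binary feature matrix exactly by a spectral method. They assume that every feature has an object with no other feature, and their guarantees do not concern a posterior.

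In this paper we answer both questions of \citet{Li}, for their model and priors. Let $q$ bound the number of features of any object. One can always take $q\le\max\{1,\|G^*\|\}$, so this is not a new assumption. For the IBP we show that the posterior concentrates on the single point $G^*$ when
\[
n\gtrsim q^2\big\{s\log(ep/s)+sK+\min(s,q)K\log(eK)\big\}.
\]
Compared with \eqref{eq:old}, the term $p$ disappears, $\|G^*\|$ is replaced by $q$, and $K$ no longer multiplies $\log p$. The last improvement is the delicate one. The prior mass of the truth can be as small as $\exp\{-sK\log(p/s)\}$, so the usual comparison of one testing error with this mass cannot give it. For a general tree we obtain the product $q^2sK\log(ep/s)$ and show that it is unavoidable. We also prove a lower bound for the IBP with three corresponding terms. It matches the upper bound over a wide range, which includes $s\ge q\log K$.

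Section \ref{sec:frame} describes the model and the priors. Section \ref{sec:main} states the results. Section \ref{sec:ex} gives the examples behind the lower bounds, and Section \ref{sec:disc} discusses what remains open. The proofs are in the supplement.

\section{Notation and Probability Framework}\label{sec:frame}

\subsection{Notation}
The letters $c$ and $C$ denote universal positive constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. We put $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. A binary vector $z$ is identified with its support, whose size is $|z|$. We write $z\sq=zz^\top$. The $j$th coordinate vector is $e_j$, and $1_V$ is the indicator of a set $V$. The restrictions of a vector, of the rows of a matrix, and of a square matrix to $V$ are $z_V$, $Z_V$ and $G_{VV}$.

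\subsection{Latent Feature Model}
The $n\times p$ data matrix satisfies $X^\top=ZA+E$, where $A$ and $E$ have independent standard normal entries. Both variances are fixed at one, as in the theorem of \citet{Li}. The observations are thus independent vectors
\[
x_1,\dots,x_n\sim N_p(0,\Sigma),\qquad \Sigma=I+G,\qquad G=ZZ^\top .
\]
Their joint law and density are $P_Z$ and $f_Z$, and $\hat\Sigma=n^{-1}\sum_i x_i\sq$. A star marks the true value of a parameter.

\subsection{Prior Distributions Based on IBP and pIBP}
Take a rooted tree whose leaves are the $p$ objects, all at distance one from the root. Given $\pi\in(0,1)$, each edge of length $t$ mutates independently with probability $1-(1-\pi)^t$. Let $P_\pi$ be the law of the set of leaves that lie below a mutated edge. For $z\ne0$ put
\[
\lambda(z)=\int_0^1P_\pi(z)\,\frac{d\pi}{\pi},\qquad H=\sum_{z\neq0}\lambda(z)\le\int_0^1\frac{1-(1-\pi)^p}{\pi}\,d\pi\le1+\log p .
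\]
The pIBP mixture, with a Gamma$(1,1)$ prior on the mass parameter, gives a matrix with $k\ge0$ nonzero columns $z_1,\dots,z_k$ the probability
\begin{equation}\label{eq:prior}
\Pi(Z)=(1+H)^{-k-1}\prod_{i=1}^k\lambda(z_i);
\end{equation}
see \citet[Section 2.3]{Li}. The case $k=0$ represents $Z=0$. We call the tree an \emph{$\eta$-tree} if every edge ending at a leaf has length at least $\eta\in(0,1]$. The IBP mixture is the case in which all leaves are attached to the root. Then $\eta=1$ and
\[
\lambda(z)=\beta_{|z|},\qquad \beta_m=\int_0^1\pi^{m-1}(1-\pi)^{p-m}d\pi=\frac1{m\binom pm}.
\]

\section{Posterior Contraction under the Sparsity Condition}\label{sec:main}

\begin{definition}[\textbf{Sparse class}]
For positive integers $K$, $q$ and $s\le p$, let $\cS(p,K,s,q)$ consist of the binary matrices with $p$ rows and at most $K$ columns, none of them zero, whose column sums are at most $s$ and whose row sums are at most $q$.
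\end{definition}

\begin{definition}[\textbf{Posterior error}]
The posterior error at $Z^*$ is
\[
\cR_n(Z^*)=E_{Z^*}\big[\Pi(G\ne G^*\mid X)\big].
\]
\end{definition}

A nonzero integer matrix has spectral norm at least one. Contraction at some rate $\epsilon_n\to0$ is therefore equivalent to $\cR_n\to0$, and then it holds at every rate and in every norm. The content of a statement such as \eqref{eq:old} lies in the sample size that it requires.

We begin with a version of Lemma 1 of \citet{Li} that keeps track of $\eta$ and of the exact number of ones in $Z^*$.

\begin{lemma}\label{lem:mass}
We have $\{m/(e^2p)\}^m\le\beta_m\le(m/p)^m$. For every $\eta$-tree, $\lambda(z)\ge\eta^{|z|}\beta_{|z|}$. If $Z^*\in\cS(p,K,s,q)$ has $N$ entries equal to one, then
\[
\Pi(Z^*)\ge(1+H)^{-K-1}e^{-3sK}(\eta s/p)^N .
\]
\end{lemma}

To state the main theorem, put $w=\min(s,q)$ and
\[
\Lambda=s\log\frac{ep}s+sK+wK\log(eK),\qquad \Lambda_\eta=sK\log\frac{ep}{\eta s}.
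\]

\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ such that
\[
\sup_{Z^*\in\cS(p,K,s,q)}\cR_n(Z^*)\le\exp(-cn/q^2)
\]
in each of the following cases:
\begin{enumerate}
\item[(1)] the prior is the IBP mixture and $n\ge Cq^2\Lambda$;
\item[(2)] the prior is the pIBP mixture on any $\eta$-tree and $n\ge Cq^2\Lambda_\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $q=\max\{1,\max_jG^*_{jj}\}$ and fix $\eta$, as \citet{Li} do. Then $q^2\Lambda_\eta/n=O(\epsilon_n^2)$, so case (2) contains their theorem. In their main example $q$ is bounded, $s=O(\log p)$ and $sK\log p=O(p)$, and they require $n\gg p\log^2p$. For the IBP, case (1) requires only $n$ of order $(K+\log p)\log p$. If $s$ and $K$ are bounded, $p$ may grow exponentially in $n$. The prior uses no knowledge of $K$, $s$ or $q$.
\end{remark}

The next theorem shows that with fewer observations the posterior gives almost no mass to the truth. Put
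\[
\underline\Lambda=s\log\frac{ep}s+sK+wK\log_+\frac{K}{w\log p}.
\]

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ such that the following hold whenever $s\ge4$, $K\ge6$, $3\le q\le K$ and $p\ge C_0sK$.
\begin{enumerate}
\item[(1)] Under the IBP mixture, some $Z^*\in\cS(p,K,s,q)$ has $\cR_n(Z^*)\ge1-e^{-c\underline\Lambda}$ for all $n\le cq^2\underline\Lambda$.
\item[(2)] For each $\eta\in(0,1/2]$ there are an $\eta$-tree and a matrix $Z^*\in\cS(p,K,s,q)$ such that, under the pIBP mixture, $\cR_n(Z^*)\ge1-e^{-c\Lambda_\eta}$ for all $n\le cq^2\Lambda_\eta$.
\end{enumerate}
In both cases $G^*$ determines $Z^*$ up to the order of its columns.
\end{theorem}

Let $n^*_{\rm IBP}$ be the least sample size from which on $\cR_n\le1/2$ throughout $\cS(p,K,s,q)$ under the IBP mixture. Define $n^*_\eta$ in the same way, requiring the bound for all $\eta$-trees.

\begin{corollary}\label{cor}
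Assume the conditions of Theorem \ref{thm:lower}, with $p$ larger than a universal constant and $\eta\le1/2$. Then
\[
n^*_\eta\asymp q^2sK\log\frac{p}{\eta s}.
\]
If $s\ge q\log\min(K,q\log p)$, or if $K\ge(w\log p)^2$, then $n^*_{\rm IBP}\asymp q^2\Lambda$. In particular,
\[
n^*_{\rm IBP}\asymp q^2s\Big(K+\log\frac ps\Big)\qquad\text{when }s\ge q\log K .
\]
\end{corollary}

\begin{remark}
When $s\ge q\log K$, an unfavourable tree with $\eta=1/2$ multiplies the required sample size by a factor of order $\min\{K,\log(p/s)\}$. \citet{CGZ} obtained the same upper bound for the IBP and for a misspecified tree with two groups. Corollary \ref{cor} shows that such robustness fails for general trees on sparse classes.
\end{remark}

\begin{remark}\label{rem:round}
Theorem \ref{thm:lower} concerns these posteriors and is not a minimax bound. By \eqref{eq:chi} below and a union bound, rounding the entries of $\hat\Sigma-I$ recovers $G^*$ with high probability when $n\ge Cq^2\log(ep)$. This estimator is in the spirit of \citet{BL}. The additional observations needed by the posterior are a cost of the prior.
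\end{remark}

\section{Examples}\label{sec:ex}

The posterior misses $G^*$ when another similarity matrix is statistically close to it and has much more prior mass. We describe two ways in which this happens. A \emph{factorization} of $G$ is a binary matrix $Y$ without zero columns such that $YY^\top=G$.

\subsection{A Repeated Feature}\label{sec:rep}
Let $Z^*$ consist of $q$ copies of one column of size $s$. Deleting a copy changes one eigenvalue of $\Sigma^*$ by a relative amount of order $1/q$. It also multiplies the IBP mass by at least $(p/s)^s$. This explains the term $q^2s\log(p/s)$.

\subsection{A Chain of Trades}\label{sec:chain}
The terms involving $K$ arise because a small change in $G$ can alter most columns of its factorization. Let $\ba_0,\bb_0,\dots,\ba_T,\bb_T$ be disjoint sets of $\tau$ objects each, which we call \emph{blocks}. Put $\bc_i=\ba_i+\bb_i$. Consider two families of columns, where $i$ runs from $0$ to $T-1$:
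\[
\text{(A)}\quad \ba_i+\bc_{i+1},\ \ \bb_i+\bc_{i+1};\qquad\qquad
\text{(B)}\quad \bc_i+\bc_{i+1},\ \ \ba_i,\ \ \bb_i .
\]
Expanding the squares gives
\[
(\ba_i+\bc_{i+1})\sq+(\bb_i+\bc_{i+1})\sq+\bc_i\sq=(\bc_i+\bc_{i+1})\sq+\ba_i\sq+\bb_i\sq+\bc_{i+1}\sq .
\]
Identities of this kind are called trades in design theory \citep{CD}. We add $2h$ \emph{padding columns} to both families. Of these, $h$ have the form $\bc_0+e_j$ and $h$ have the form $\bc_T+e_j$, each with its own new object $j$. Call the resulting matrices $Z_A$ and $Z_B$. The trades telescope, so that
\begin{equation}\label{eq:tele}
G_B-G_A=\bc_0\sq-\bc_T\sq ,
\end{equation}
however long the chain is. The padding makes this difference hard to detect.

\begin{lemma}\label{lem:unique}
Up to column order, $Z_A$ is the only factorization of $G_A$, and $Z_B$ is the only factorization of $G_B$.
\end{lemma}

The prior masses of $G_A$ and $G_B$ can therefore be computed, and every link of the chain contributes to their ratio.

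\section{Conclusion and Discussion}\label{sec:disc}

The IBP and pIBP posteriors recover a sparse similarity matrix from a sample whose size depends only logarithmically on the number of objects. Under the conditions of Theorem \ref{thm:lower}, our bound is sharp over the family of priors considered by \citet{Li}. The IBP itself does better: the number of features and the logarithm of the dimension add rather than multiply.

Some questions remain. Outside the regimes of Corollary \ref{cor}, our two bounds for the IBP can differ by a factor of order at most $\log\min(K,w\log p)$. The lower bounds do not cover $q\le2$, $s\le3$, $K\le5$ or $p<C_0sK$, although Theorem \ref{thm:upper} does. We have not treated unknown variances. Finally, in view of Remark \ref{rem:round}, it would be useful to have a natural feature prior whose posterior succeeds with $q^2\log p$ observations.

\begin{thebibliography}{99}
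\small
\bibitem[Bickel and Levina(2008)]{BL} Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.
\bibitem[Bing et al.(2020)]{Bing} Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. \emph{Ann. Statist.} 48. arXiv:1704.06977.
\bibitem[Chen et al.(2016)]{CGZ} Chen, M., Gao, C. and Zhao, H. (2016). Posterior contraction rates of the phylogenetic Indian buffet processes. \emph{Bayesian Anal.} 11, 477--497. Theorem numbers refer to arXiv:1307.8229.
\bibitem[Colbourn and Dinitz(2007)]{CD} Colbourn, C. J. and Dinitz, J. H., eds. (2007). \emph{Handbook of Combinatorial Designs}, 2nd ed. Chapman \& Hall/CRC.
\bibitem[Gao and Zhou(2015)]{GZ} Gao, C. and Zhou, H. H. (2015). Rate-optimal posterior contraction for sparse PCA. \emph{Ann. Statist.} 43, 785--818.
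\bibitem[Ghosal et al.(2000)]{GGV} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\bibitem[Griffiths and Ghahramani(2011)]{GG} Griffiths, T. L. and Ghahramani, Z. (2011). The Indian buffet process: an introduction and review. \emph{J. Mach. Learn. Res.} 12, 1185--1224.
\bibitem[Gu et al.(2026)]{GHX} Gu, Y., Huang, C. and Xu, Z. (2026). CRYSTAL: cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.
\bibitem[Li et al.(2019)]{Li} Li, T., Zhou, T., Tsui, K.-W., Wei, L. and Ji, Y. (2019). Posterior contraction rate of sparse latent feature models with application to proteomics. arXiv:1909.09261.
\bibitem[Miller et al.(2008)]{MGJ} Miller, K. T., Griffiths, T. L. and Jordan, M. I. (2008). The phylogenetic Indian buffet process: a non-exchangeable nonparametric prior for latent features. \emph{Proc. UAI}. arXiv:1206.3279.
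\bibitem[Ohn and Kim(2022)]{OK} Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. \emph{Bayesian Anal.} 17, 491--514.
\bibitem[Ohn et al.(2023)]{OLK} Ohn, I., Lin, L. and Kim, Y. (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.
\bibitem[Pati et al.(2014)]{Pati} Pati, D., Bhattacharya, A., Pillai, N. S. and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. \emph{Ann. Statist.} 42, 1102--1130.
\bibitem[Vershynin(2012)]{Ver} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
\end{thebibliography}

\clearpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

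We use repeatedly that $\log(1+H)\le\log(ep)\le s\log(ep/s)$.

\subsection{Proof of Lemma \ref{lem:mass}}
The bounds on $\beta_m$ follow from $(p/m)^m\le\binom pm\le(ep/m)^m$ and $1\le m\le e^m$.

Let $|z|=m$. The column $z$ occurs if its $m$ leaf edges mutate and no edge on the paths to the other leaves does. These paths have total length at most $p-m$. Since $1-(1-\pi)^\eta\ge\eta\pi$, we get $P_\pi(z)\ge(\eta\pi)^m(1-\pi)^{p-m}$, and hence $\lambda(z)\ge\eta^m\beta_m$.

For $m\le s$ we have $(m/s)^m\ge e^{-s}$, so $\lambda(z)\ge e^{-3s}(\eta s/p)^m$. Now apply \eqref{eq:prior}. \qed

\subsection{Proof of Theorem \ref{thm:upper}, Case (2)}
Fix $Z^*\in\cS(p,K,s,q)$. Let $V$ index its nonzero rows, and put $v=|V|$ and $N=\tr G^*$. Thus $v\le N\le sK$. Put $\varepsilon=1/(24q)$. A \emph{test vector} is a vector $e_i$, a vector $e_i+e_j$ with $i\ne j$, or any nonzero vector supported on $V$. Define
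\[
\cE=\big\{|u^\top(\hat\Sigma-\Sigma^*)u|\le\varepsilon\,u^\top\Sigma^*u\ \text{ for every test vector }u\big\}.
\]
Recall the standard bound
\begin{equation}\label{eq:chi}
P(|\chi_n^2/n-1|>\delta)\le2e^{-n\delta^2/8},\qquad 0<\delta\le1/2 .
\end{equation}
The unit sphere of $\mathbb R^v$ has a $1/4$-net of at most $9^v$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net \citep[Lemmas 5.2 and 5.4]{Ver}. We apply this after whitening by $\Sigma^*_{VV}$. In both cases of the theorem, we obtain
\begin{equation}\label{eq:typeI}
P_{Z^*}(\cE^c)\le2(p^2+9^{sK})e^{-n\varepsilon^2/32}\le e^{-cn/q^2}.
\end{equation}
Bayes' formula gives $\Pi(Z\mid X)\le\Pi(Z)f_Z/\{\Pi(Z^*)f_{Z^*}\}$. Integrating over $\cE$, as in Theorem 4.1 of \citet{CGZ}, we obtain
\begin{equation}\label{eq:test}
\cR_n(Z^*)\le P_{Z^*}(\cE^c)+\sum_{Z:\,G\ne G^*}\frac{\Pi(Z)}{\Pi(Z^*)}P_Z(\cE).
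\end{equation}
The following preparatory lemma bounds $P_Z(\cE)$. Let
\[
\varphi(y)=y-1-\log y,\qquad \Phi(\mu)=\min_{|x-1|\le\varepsilon}\varphi(x/\mu).
\]

\begin{lemma}\label{lem:gauss}
If $u$ is a test vector and $\mu=u^\top\Sigma u/u^\top\Sigma^*u$, then $P_Z(\cE)\le e^{-n\Phi(\mu)/2}$. If $J\subseteq V$ and $\mu_i$ are the eigenvalues of $(\Sigma^*_{JJ})^{-1}\Sigma_{JJ}$, then $P_Z(\cE)\le\exp\{-\frac n2\sum_i\Phi(\mu_i)\}$. Moreover,
\begin{align}
\Phi(\mu)&\ge\tfrac12(1-\varepsilon-\mu)_+^2,\label{eq:P1}\\
\Phi(\mu)&\ge\tfrac12\log\mu\qquad(\mu\ge e^4),\label{eq:P2}\\
\Phi(\mu)&\ge c\,\varepsilon^2\log\frac{|\mu-1|}{2\varepsilon}\qquad(\mu\ne1).\label{eq:P3}
\end{align}
\end{lemma}

\begin{proof}
Under $P_Z$ the ratio $u^\top\hat\Sigma u/u^\top\Sigma^*u$ is distributed as $\mu\chi^2_n/n$. Chernoff's bound gives the first claim. For the second, choose a basis of $\mathbb R^J$ that diagonalizes the two quadratic forms simultaneously. Its members are test vectors, and their ratios are independent under $P_Z$.

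Since $\varphi''(y)=y^{-2}$, we have $\varphi(x/\mu)\ge(x-\mu)^2/\{2\max(x,\mu)^2\}$. For $\mu<1-\varepsilon$ the minimum defining $\Phi$ is attained at $x=1-\varepsilon$, which gives \eqref{eq:P1}. The bound $\Phi(\mu)\ge\log\mu-2$ gives \eqref{eq:P2}.

Inequality \eqref{eq:P3} is trivial if $|\mu-1|\le2\varepsilon$. If $|\mu-1|>2\varepsilon$ and $\mu\le e^4$, then $\Phi(\mu)\ge c(\mu-1)^2$, and we use $y^2\ge\log y$. If $\mu>e^4$, we use \eqref{eq:P2} and $\varepsilon^2\log\{\mu/(2\varepsilon)\}\le\log\mu$.
\end{proof}

Suppose that $G\ne G^*$. Then $u^\top(G-G^*)u$ is a nonzero integer for some $u=e_i$ or $u=e_i+e_j$. As $u^\top\Sigma^*u\le6q$, this vector has $|\mu-1|\ge4\varepsilon$. By \eqref{eq:P3},
\begin{equation}\label{eq:basic}
P_Z(\cE)\le e^{-cn/q^2}\qquad\text{whenever }G\ne G^* .
\end{equation}
Lemma \ref{lem:mass} gives $\Pi(Z^*)\ge e^{-6\Lambda_\eta}$. Case (2) now follows from \eqref{eq:typeI}, \eqref{eq:test} and \eqref{eq:basic}. \qed

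\subsection{Proof of Theorem \ref{thm:upper}, Case (1)}
If $Z^*=0$, then $\Pi(Z^*)\ge e^{-\Lambda}$ and the preceding argument applies. Assume that $Z^*\ne0$. We divide the alternatives into classes and weigh the prior mass of each class against its testing error. This general strategy is standard \citep{GGV}, and the work lies in choosing the classes. Roughly, an alternative that fits the variances must contain as many ones as $Z^*$, so it pays the same powers of $p$ under the prior. Columns that extend outside $V$ can evade this cost and need separate treatment.

For a matrix $Z$, put
\[
r=\rank Z_{V^c},\qquad R=\rank(G-G^*)_{VV}.
\]
By some fixed rule, select $r$ columns of $Z$ whose restrictions to $V^c$ are linearly independent. Call them \emph{pivots}. To every other column $z$ we attach a \emph{folded column} in $\{0,1\}^V$,
\[
\bar z=\begin{cases}1_V-z_V,&\text{if }z_{V^c}\ne0\text{ and }|z_V|>v/2,\\ z_V,&\text{otherwise.}\end{cases}
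\]
If $z_{V^c}=0$, then $|\bar z|=|z|$. Otherwise $z$ has at least $|\bar z|$ ones and at least $|\bar z|$ zeros. In both cases
\begin{equation}\label{eq:fold}
|\bar z|\le|z_V|,\qquad\lambda(z)\le\binom p{|\bar z|}^{-1}.
\end{equation}
Let $\bar G=\sum\bar z\sq$, summed over the columns that are not pivots, and put
\[
d_j=(G^*_{jj}-\bar G_{jj})_+,\qquad t=\sum_{j\in V}d_j .
\]
Finally, let $g$ be the least nonnegative integer such that
\[
1_V^\top G1_V\le\kappa N,\qquad\text{where }\kappa=2se^{g+4}.
\]
Let $U(r,R,g,t)$ be the class of matrices with given values of the four indices, and write
\[
Q=1+r+R+g+t/s .
\]

\begin{lemma}\label{lem:II}
If $Z\in U(r,R,g,t)$ and $G\ne G^*$, then $P_Z(\cE)\le\exp(-cnQ/q^2)$.
\end{lemma}

\begin{proof}
Put $\mathcal D=-n^{-1}\log P_Z(\cE)$. By \eqref{eq:basic}, $\mathcal D\ge c/q^2$. We treat the other four terms of $Q$ in turn.

\emph{The index $R$.} The symmetric integer matrix $(G-G^*)_{VV}$ has a nonsingular principal submatrix on a set $J$ of size $R$. By integrality and Hadamard's inequality, the eigenvalues in Lemma \ref{lem:gauss} satisfy
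\[
\prod_i|\mu_i-1|=\frac{|\det(G-G^*)_{JJ}|}{\det\Sigma^*_{JJ}}\ge(q+1)^{-R}\ge(4\varepsilon)^R .
\]
Summing \eqref{eq:P3} over $i$ gives $\mathcal D\ge cR/q^2$.

\emph{The index $g$.} We have $1_V^\top\Sigma^*1_V\le v+sN\le2sN$. If $g\ge1$, the test vector $1_V$ therefore has $\mu\ge e^{g+3}$. By \eqref{eq:P2}, $\mathcal D\ge g/4$.

\emph{The index $r$.} Let $J\subseteq V^c$ index $r$ linearly independent rows of $Z$. Then $\det G_{JJ}\ge1$. Applying $2+x\ge3x^{1/3}$ to the eigenvalues gives $\det(2I+G_{JJ})\ge3^r$. On $\cE$ we have $\tr\hat\Sigma_{JJ}\le(1+\varepsilon)r$. Hence
\[
P_Z(\cE)\le e^{n(1+\varepsilon)r/2}E_Ze^{-n\tr\hat\Sigma_{JJ}/2}
=\frac{e^{n(1+\varepsilon)r/2}}{\det(2I+G_{JJ})^{n/2}}\le\Big(\frac{e^{25/24}}3\Big)^{nr/2}.
\]
As $25/24<\log3$, this gives $\mathcal D\ge cr$.

\emph{The index $t$.} Put $\Gamma=\Sigma^*_{VV}$ and $W=\operatorname{diag}(d_j)$. Let $M$ be the positive part of the symmetric matrix
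\[
(1-\varepsilon)I-\Gamma^{-1/2}(I+\bar G)\Gamma^{-1/2}.
\]
The $d_j$ are nonnegative integers and $\varepsilon\Gamma_{jj}\le1/12$, so
\[
\tfrac12\|d\|^2\le\sum_jd_j(d_j-\varepsilon\Gamma_{jj})=\tr\big[W\{(1-\varepsilon)\Gamma-I-\bar G\}\big]\le\|\Gamma^{1/2}W\Gamma^{1/2}\|_F\,\|M\|_F .
\]
The entries of $\Gamma$ lie in $[0,q+1]$ and its row sums are at most $sq+1$. Thus
\[
\|\Gamma^{1/2}W\Gamma^{1/2}\|_F^2=\sum_{j,k}d_jd_k\Gamma_{jk}^2\le\|d\|^2\max_j\sum_k\Gamma_{jk}^2\le4sq^2\|d\|^2 .
\]
It follows that $\|M\|_F^2\ge\|d\|^2/(16sq^2)\ge t/(16sq^2)$.

If $r=0$, then $G_{VV}=\bar G$. If $r\ge1$, the two quadratic forms agree on all vectors orthogonal to $1_V$ and to the restrictions of the pivots to $V$. In both cases they agree on a subspace of codimension at most $2r$. Let $\mu_i$ and $\bar\mu_i$ be the eigenvalues of $\Gamma^{-1}\Sigma_{VV}$ and $\Gamma^{-1}(I+\bar G)$, in increasing order. Cauchy's interlacing theorem gives $\mu_i\le\bar\mu_{i+2r}$ for $i\le v-2r$. Therefore
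\[
\sum_i(1-\varepsilon-\mu_i)_+^2\ge\sum_i(1-\varepsilon-\bar\mu_i)_+^2-2r=\|M\|_F^2-2r .
\]
By Lemma \ref{lem:gauss} and \eqref{eq:P1}, $4\mathcal D\ge t/(16sq^2)-2r$. Since $\mathcal D\ge cr$, we conclude that $\mathcal D\ge ct/(sq^2)$. Averaging the five bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:class}
Under the IBP mixture, $\Pi\{U(r,R,g,t)\}\le\Pi(Z^*)\exp(C\Lambda Q)$.
\end{lemma}

\begin{proof}
By \eqref{eq:prior}, the number $k$ of columns is geometric with mean $H$. Given $k$, the columns are independent with law $\lambda/H$. Since $E\binom kl=H^l$, a union bound over positions gives
\begin{equation}\label{eq:sub}
\Pi(y_1,\dots,y_l\text{ occur in this order among the columns of }Z)\le\prod_{i=1}^l\lambda(y_i).
\end{equation}
We extract a short list of columns from each $Z\in U(r,R,g,t)$ and sum \eqref{eq:sub} over the possible lists.

\emph{Step 1: a subspace.} Let $L\subseteq\mathbb R^V$ be spanned by $1_V$ and the columns of $Z^*_V$ and $Z_V$. It contains every folded column. The range of $Z_V$ is that of $G_{VV}$, which lies in the sum of the ranges of $G^*_{VV}$ and $(G-G^*)_{VV}$. Hence $L$ is spanned by $1_V$, the columns of $Z^*_V$, and $R$ further binary vectors, possibly zero. There are at most $2^{NR}$ possibilities for $L$, and $\dim L\le D:=K+R+1$. For each $L$, fix a set $J\subseteq V$ of size $\dim L$ such that vectors in $L$ are determined by their coordinates in $J$.

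\emph{Step 2: marked entries.} For each $j\in V$, mark the entry $j$ in exactly $G^*_{jj}-d_j$ of the folded columns that contain $j$. Let $z_1,\dots,z_l$ be, in order, the columns that receive a mark. Let $k_i\ge1$ be the number of marks in $\bar z_i$, let $Y_i$ be its set of marked entries in $J$, and put $m_i=|\bar z_i|\ge k_i$. By \eqref{eq:fold} and the definition of $g$,
\[
\sum_ik_i=N-t,\qquad\sum_i|Y_i|\le\min(N,qD),\qquad\sum_im_i^2\le1_V^\top G1_V\le\kappa N .
\]
There are at most $2^N$ choices of $(l,k_1,\dots,k_l)$. There are then at most $\prod_i(k_i+1)\le2^N$ choices of the sizes $|Y_i|$, and at most $D^{\min(N,qD)}$ choices of the sets $Y_i$.

\emph{Step 3: the weight of one column.} Fix $L$, the pivots, $k_i$, $Y_i$ and $m_i$. The vector $\bar z_i\in L$ has size $m_i$, contains $Y_i$, and has at least $k_i-|Y_i|$ elements outside $J$. Order $V\setminus J$, and replace the part of $\bar z_i$ outside $J$ by the initial segment of the same size. This map is injective, because it keeps the coordinates in $J$. Each image is a set of size $m_i$ that contains $Y_i$ and the first $k_i-|Y_i|$ elements of $V\setminus J$. The number of possible $\bar z_i$ is therefore at most
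\[
\binom{p-k_i}{m_i-k_i}\le\Big(\frac{m_i}p\Big)^{k_i}\binom p{m_i}.
\]
Given $\bar z_i$, there are at most two choices of $(z_i)_V$. The vector $(z_i)_{V^c}$ is binary and lies in the $r$-dimensional space spanned by the restricted pivots, which leaves at most $2^r$ choices. By \eqref{eq:fold}, the sum of $\lambda(z_i)$ over all possibilities is at most $2^{r+1}(m_i/p)^{k_i}$.

\emph{Step 4: summing over sizes.} For $1\le k\le m$ we have $(m/\kappa)^{k-1}\le e^{m^2/\kappa}$. Hence
\[
\sum_{m\ge k}\Big(\frac m\kappa\Big)^ke^{-2m^2/\kappa}\le\sum_{m\ge1}\frac m\kappa e^{-m^2/\kappa}\le\sum_{m\ge1}\int_{(m-1)^2/\kappa}^{m^2/\kappa}e^{-x}dx=1 .
\]
The indicator of $\sum_im_i^2\le\kappa N$ is at most $e^{2N}\prod_ie^{-2m_i^2/\kappa}$. The sum of $\prod_i(m_i/p)^{k_i}$ over the allowed sizes is thus at most $e^{2N}(\kappa/p)^{N-t}$.

\emph{Step 5: conclusion.} The ordered lists of $r$ pivots have total weight at most $H^r$. The pivots can be interleaved with $z_1,\dots,z_l$ in at most $2^{r+N}$ ways. By \eqref{eq:sub} and Steps 1--4,
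\begin{align*}
\Pi\{U(r,R,g,t)\}&\le2^{NR}\cdot4^ND^{\min(N,qD)}\cdot2^{r+N}H^r\cdot2^{(r+1)N}e^{2N}(\kappa/p)^{N-t}\\
&\le e^{CsK(1+r+R+g)}\,H^r\,D^{\min(N,qD)}\,(s/p)^{N-t}.
\end{align*}
We divide by the bound in Lemma \ref{lem:mass} with $\eta=1$. The factor $(s/p)^N$ cancels, and the logarithm of the ratio is at most
\[
CsKQ+t\log(p/s)+(K+1+r)\log(1+H)+\min(N,qD)\log D .
\]
The first two terms and $r\log(1+H)$ are at most $C\Lambda Q$. Next,
\[
(K+1)\log(1+H)\le(K+1)\log(K+1)+1+H\le C\Lambda .
\]
Finally, $D\le K(R+2)$ gives
\[
\min(N,qD)\log D\le wK(R+2)\log K+sK\log(R+2)\le C\Lambda Q.\qedhere
\]
\end{proof}

Let $n\ge Cq^2\Lambda$ with $C$ large. By Lemmas \ref{lem:II} and \ref{lem:class}, the sum in \eqref{eq:test} is at most
\[
\sum_{r,R,g\ge0}\ \sum_{t=0}^N e^{-cnQ/q^2}\le8(sK+1)e^{-cn/q^2}.
\]
Together with \eqref{eq:typeI}, this proves case (1) after a reduction of $c$. \qed

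\subsection{Proof of Lemma \ref{lem:unique}}
We use two facts about an arbitrary factorization of a matrix $G$. First, if $G_{jj}=1$, then exactly one column contains $j$, and that column equals $Ge_j$. This is the familiar pure variable argument; see, for example, \citet{Bing}. Second, rows $j$ and $k$ differ in exactly $G_{jj}+G_{kk}-2G_{jk}$ places.

By the first fact, every factorization of $G_A$ or $G_B$ contains the padding columns. We remove them, and for the rest of this proof $G_A$ and $G_B$ are unpadded. By the second fact, every remaining column is a union of blocks. We use induction on $T$, the case $T=0$ being trivial.

In $G_A$ the objects of $\ba_0$ and $\bb_0$ have diagonal entry one. This forces the columns $\ba_0+\bc_1$ and $\bb_0+\bc_1$. Removing them leaves a shorter chain.

In $G_B$ the row of an object of $\ba_0$ is $2\ba_0+\bb_0+\bc_1$, and the row of an object of $\bb_0$ is $\ba_0+2\bb_0+\bc_1$. So exactly three columns meet $\bc_0$, and they have the form
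\[
\bc_0+y,\qquad\ba_0+\bc_1-y,\qquad\bb_0+\bc_1-y,\qquad y\in\{0,\ba_1,\bb_1,\bc_1\}.
\]
If $y$ is $\ba_1$ or $\bb_1$, all three columns separate $\ba_1$ from $\bb_1$. This is impossible, because the rows of these blocks differ in at most two places.

If $y=0$, then $\bc_0$ is a column, and \eqref{eq:tele} gives $G_A-\bc_T\sq=G_B-\bc_0\sq\succeq0$. But the vector $\sum_{i=0}^T(-1/2)^i\bc_i$ is orthogonal to every column of family (A) and not to $\bc_T$. This is again impossible.

Hence $y=\bc_1$. Removing the three columns leaves a shorter chain. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Write $\Pi[G']$ for the prior probability that $ZZ^\top=G'$. Call two distinct similarity matrices $G^*$ and $G'$ \emph{close} if the eigenvalues $\mu_i$ of $(I+G')^{-1}(I+G^*)$ lie in $[1/3,3]$ and satisfy $\sum_i(\mu_i-1)^2\le512/q^2$.

\begin{lemma}\label{lem:two}
If $G^*$ and $G'$ are close and $\Pi[G']\ge e^{\Theta}\Pi[G^*]$, then
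\[
1-\cR_n(Z^*)\le\exp(-\Theta/4+Cn/q^2).
\]
\end{lemma}

\begin{proof}
Let $Z'$ be a factorization of $G'$. Then
\[
\Pi(G=G^*\mid X)\le\min\{1,e^{-\Theta}f_{Z^*}/f_{Z'}\}\le e^{-\Theta/4}(f_{Z^*}/f_{Z'})^{1/4}.
\]
Simultaneous diagonalization and a Gaussian integral give
\[
E_{Z^*}(f_{Z^*}/f_{Z'})^{1/4}=\prod_i\big\{\mu_i^{1/4}(5-\mu_i)/4\big\}^{-n/2}.
\]
The logarithm of the expression in braces is smooth on $[1/3,3]$. It vanishes at $\mu_i=1$ together with its derivative, so it is at least $-C(\mu_i-1)^2$.
\end{proof}

It remains to find close pairs with $\Theta\gtrsim\underline\Lambda$ in case (1) and $\Theta\gtrsim\Lambda_\eta$ in case (2), where $G^*$ has a unique factorization that lies in $\cS(p,K,s,q)$.

\paragraph{Parameters of the chain.}
In Section \ref{sec:chain}, let $T$ be the largest odd integer not exceeding $K/6$. Let $h=\min(q-2,\lfloor K/4\rfloor)$ and $1\le\tau\le s/4$. Then $T\ge K/18$ and $h\ge\max(1,q/8)$. The matrices $Z_A$ and $Z_B$ have at most $3T+2h\le K$ columns. Their column sums are at most $4\tau\le s$ and their row sums are at most $h+2\le q$. They involve $2\tau(T+1)+2h\le sK$ objects. So both lie in $\cS(p,K,s,q)$.

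For vectors $y$ and $\bc$ we have $(y^\top\bc+y_j)^2+y_j^2\ge(y^\top\bc)^2/2$. Hence every matrix that contains the padding columns has
\[
\Sigma\succeq\tfrac h2(\bc_0\sq+\bc_T\sq).
\]
If two such covariance matrices differ by $\bc_0\sq-\bc_T\sq$, each is at most $1+2/h$ times the other. At most two of the $\mu_i$ then differ from one, each by at most $2/h\le16/q$, and the pair is close in either order. By \eqref{eq:tele}, this applies to $G_A$ and $G_B$.

Neither $Z_A$ nor $Z_B$ has repeated columns. Lemma \ref{lem:unique} and \eqref{eq:prior} give
\begin{equation}\label{eq:rho}
\rho:=\frac{\Pi[G_B]}{\Pi[G_A]}=\frac{(3T+2h)!}{(2T+2h)!}\,(1+H)^{-T}\prod_{i=0}^{T-1}\frac{\lambda(\bc_i+\bc_{i+1})\lambda(\ba_i)\lambda(\bb_i)}{\lambda(\ba_i+\bc_{i+1})\lambda(\bb_i+\bc_{i+1})}.
\end{equation}
The ratio of factorials lies between $(K/18)^T$ and $K^T$, and it is at least one.

\paragraph{Case (1).}
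Let $\Theta$ be the largest logarithmic prior ratio among the pairs constructed in the following three steps.

\emph{Step 1: $\Theta\gtrsim s\log(ep/s)$.} Take $G^*=qz\sq$ and $G'=(q-1)z\sq$ with $|z|=s$, as in Section \ref{sec:rep}. In any factorization of either matrix, the rows indexed by $z$ are equal and the other rows vanish. So both factorizations are unique. The only $\mu_i$ different from one lies in $[1,1+1/(q-1)]$, so the pair is close. The prior ratio is $(1+H)/\beta_s\ge(p/s)^s$.

\emph{Step 2: $\Theta\gtrsim K(s+x)$, where $x=\log_+\{K/(1+H)\}$.} Each factor of the product in \eqref{eq:rho} equals $\omega=\beta_{4\tau}\beta_\tau^2/\beta_{3\tau}^2$. Since $\beta_m=(m-1)!/\{p(p-1)\cdots(p-m+1)\}$, Stirling's formula gives
\[
\log\omega=-\tau\log(729/256)-\tfrac12\log\tau+O(1+\tau^2/p).
\]
Here $1.04<\log(729/256)<1.05$ and $\tau/p\le1/C_0$. For large $C_0$ it follows that
\[
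-2\tau-C\le\frac{\log\rho}T-\log\frac K{1+H}\le-\tau+C .
\]
Either $Z_A$ or $Z_B$ may serve as the truth, so $\Theta\ge|\log\rho|$. The choices $\tau=1$ and $\tau=\lfloor s/4\rfloor$ give, respectively,
\[
\Theta\ge T(x-C),\qquad\Theta\ge T(s/8-x-C).
\]
Averaging with weights $2/3$ and $1/3$ yields $\Theta\ge T(x/3+s/24-C)$. This proves the claim if $s+x$ exceeds a large universal constant. Otherwise $x$ and $s$ are bounded, so $K(s+x)\lesssim1+H\lesssim\log p$, and Step 1 proves the claim.

\emph{Step 3: $\Theta\gtrsim wK\log_+\{K/(w\log p)\}$.} We may assume that $K>w\log p$. Let $u$ be the largest integer power of two not exceeding $w/216$. We may also assume that $u\ge16$. Indeed, $1+H\le3\log p\le w\log p$, so Step 2 covers bounded $w$. We shall attach a design to the chain in such a way that the trades release it, after which it can be factorized with many more columns.

We use the classical Sylvester--Hadamard design. Its $4u-1$ points are the nonzero vectors of a vector space of cardinality $4u$ over $\mathbb F_2$. Its $4u-1$ sets are the supports of the nonzero linear forms. Each set has $2u$ points, each point lies in $2u$ sets, and each pair of points lies in $u$ sets. Thus the sum of $D\sq$ over the sets $D$ is $u(I+11^\top)$. The same matrix is produced by $4u^2$ other columns, namely $u$ copies of each singleton and $u$ copies of the whole point set.

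Take the chain with $\tau=1$, and take $f=\lfloor T/(12u)\rfloor\ge1$ disjoint copies of the design on new objects. Label their sets $D_0,D_3,D_6,\dots$ by consecutive multiples of three. Every label $i$ satisfies $i+2\le T$. We define two matrices.
\begin{itemize}
\item $Z^*$ is obtained from $Z_B$ by adding $D_i$ to the three columns $\bc_i+\bc_{i+1}$, $\ba_{i+1}$ and $\bb_{i+1}$, for every label $i$.
\item $Z'$ is obtained from $Z_A$ by adding $D_i$ to the two columns $\ba_i+\bc_{i+1}$ and $\bb_i+\bc_{i+1}$, for every label $i$. We then append the $F=4u^2f$ columns described above, which produce $\sum_iD_i\sq$.
\end{itemize}
Both operations increase the similarity matrix by
\[
\sum_i\big(3D_i\sq+D_iy_i^\top+y_iD_i^\top\big),\qquad y_i=\bc_i+2\bc_{i+1}.
\]
So $G^*-G'=\bc_0\sq-\bc_T\sq$, and the pair is close. The new rows of $Z^*$ number at most $T$ and have sum $6u\le q$. Its column sums are at most $2u+4\le3u\le s$. Hence $Z^*\in\cS(p,K,s,q)$.

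We check that the factorization of $G^*$ is unique. By Lemma \ref{lem:unique}, the nonzero restrictions of the columns of any factorization to the old objects are the columns of $Z_B$. We name the columns by these restrictions. Let $j\in D_i$. Row $j$ is orthogonal to the rows in $\bc_{i+2}$, so $j$ is not in the column $\bc_{i+1}+\bc_{i+2}$. It has inner product two with each of the rows $\ba_{i+1}$ and $\bb_{i+1}$, and each of these rows has exactly three ones. This forces $j$ into the columns $\bc_i+\bc_{i+1}$, $\ba_{i+1}$ and $\bb_{i+1}$. As $i$ ranges over the sets containing $j$, this accounts for all $G^*_{jj}=6u$ ones of row $j$. Thus $\Pi[G^*]=k!\,\Pi(Z^*)$, where $k=3T+2h$.

The matrix $Z'$ has $k+F-T$ columns, and $2T\le uT/6\le F\le uT/3$. The number of its distinct column orderings is
\[
\frac{(k+F-T)!}{(u!)^{4uf}}\ge k!\,\Big(\frac{F-T}e\Big)^{F-T}u^{-F}.
\]
Apart from the common padding, $Z^*$ and $Z'$ each contain $N'=6T+6uf(4u-1)\le9F$ ones. In $Z'$, at most $F+6T$ of these lie in columns of size less than $u$. By Lemma \ref{lem:mass}, the product of the column weights of $Z'$, divided by that of $Z^*$, is at least
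\[
\frac{(e^2p)^{-N'}u^{N'-F-6T}}{(3u/p)^{N'}}\ge e^{-CF}u^{-F},
\]
where we used $T\log u\le6F$. Since $F-T\ge uK/216$, we obtain
\[
\log\frac{\Pi[G']}{\Pi[G^*]}\ge(F-T)\log\frac{F-T}{1+H}-2F\log u-CF\ge(F-T)\log\frac K{u(1+H)}-CF .
\]
Now $F-T\asymp F\asymp wK$ and $u(1+H)\le w\log p$. Hence
\[
\Theta\ge cwK\log\frac K{w\log p}-CwK .
\]
Step 2 gives $\Theta\gtrsim sK\ge wK$, which absorbs the last term and proves the claim.

The three steps give $\Theta\gtrsim\underline\Lambda$. Lemma \ref{lem:two} completes case (1).

\paragraph{Case (2).}
Take $Z^*=Z_A$ and $G'=G_B$, with $\tau=\lfloor s/4\rfloor$. For each even $i<T$, attach the $4\tau$ objects of $\bc_i+\bc_{i+1}$ to a common node by edges of length $\eta$. Join this node to the root by an edge of length $1-\eta$. Call these $(T+1)/2$ sets of objects \emph{groups}; they cover all the blocks. Attach the other objects, of which there are at least $p/2$, directly to the root. Put $\xi=\tau\eta/p$, and note that $1+H\le p\le(p/\tau)^\tau\le\xi^{-\tau}$.

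A column $z$ of family (A) has size $3\tau$, so it contains no whole group. It can occur only if all of its leaf edges mutate and none of the edges joining a leaf to the root does. With $\gamma=-\log(1-\pi)$ we have $d\pi/\pi\le d\gamma/\gamma$, and therefore
\[
\lambda(z)\le\int_0^\infty(\gamma\eta)^{3\tau}e^{-\gamma p/2}\,\frac{d\gamma}\gamma\le(6\xi)^{3\tau}.
\]
Every column $z$ of family (B) has $\lambda(z)\ge(\xi/e^2)^{|z|}$, by Lemma \ref{lem:mass}. If $z$ is a group, one mutation of the edge above the group suffices to produce it, and so
\[
\lambda(z)\ge\int_0^1\frac\pi2(1-\pi)^{p-1}\frac{d\pi}\pi=\frac1{2p}\ge(\xi/e^2)^\tau .
\]
Family (B) has $6\tau T$ ones in total, and at least $T/2$ of its columns are groups. By \eqref{eq:rho},
\[
\rho\ge\xi^{\tau T}\,(\xi/e^2)^{9\tau T/2}\,(6\xi)^{-6\tau T}\ge(C\xi)^{-\tau T/2}.
\]
Finally, $\tau T\ge sK/144$ and $1/\xi\ge p/(\eta s)\ge C_0$. For large $C_0$ this gives $\log\rho\gtrsim\Lambda_\eta$, and Lemma \ref{lem:two} completes the proof. \qed

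\subsection{Proof of Corollary \ref{cor}}
For large $p$, Theorems \ref{thm:upper} and \ref{thm:lower} give $n^*_\eta\asymp q^2\Lambda_\eta$ and $q^2\underline\Lambda\lesssim n^*_{\rm IBP}\lesssim q^2\Lambda$. Since $\log K=\log_+\{K/(w\log p)\}+\log\min(K,w\log p)$,
\[
\Lambda\le2\underline\Lambda+wK\log\min(K,w\log p).
\]
If $s\ge q\log\min(K,q\log p)$, the last term is at most $sK$. If $K\ge(w\log p)^2$, it is at most $wK\log\{K/(w\log p)\}$. In either case $\Lambda\le3\underline\Lambda$. If $s\ge q\log K$, then $wK\log(eK)\le2sK$, so $\Lambda\asymp s\{K+\log(p/s)\}$. \qed

\end{document}
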